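# Policy Iteration is exponential under every discount schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*— Greedy Policy Iteration (PI) solves Markov Decision Processes (MDPs) quickly when the discount factor is small, and can take exponential time when it is close to one. A natural remedy is to change the discount factor during the run. We show that, in the worst case, no such schedule gives a subexponential algorithm. The result holds even if every step weights the future rewards by an arbitrary nonnegative summable sequence, common to all states and chosen with full knowledge of the instance.**

**For every $m$, we construct a stochastic MDP with $O(m)$ states and actions whose data have $O(m)$ bits each. At a designated state, the optimal normalized value is at least $1-2^{-m}$ for every discount factor above $1-2^{-Cm}$, where $C$ is an absolute constant. Yet, from all but a fraction $2^{-m}$ of the initial policies, no schedule reaches a value above $2^{-m}$ there within $2^m$ steps.**

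## I. Introduction

In a Markov Decision Process (MDP), a controller repeatedly chooses an action that yields a reward and moves the system to a random next state. Under the discounted criterion, the reward at time $t$ is weighted by $\lambda^t$, where $\lambda<1$ is the *discount factor*. A standard way of computing an optimal policy is *greedy Policy Iteration* (PI). It evaluates the current policy, switches every state to its most appealing action, and repeats.

The complexity of PI depends strongly on $\lambda$. Ye [18] proved that PI is strongly polynomial when $\lambda$ is fixed. After improvements in [8] and [16], the bound is $O\big(\frac{1}{1-\lambda}\log\frac1{1-\lambda}\big)$ steps per state-action pair. In the other direction, Fearnley [3], building on Friedmann [7], gave an exponential lower bound for the total-reward and average-reward criteria. Hollanders, Delvenne and Jungers [9] transferred it to discounted MDPs by treating a discount factor close to one as a small perturbation. Christ and Yannakakis [2] then obtained superpolynomial bounds that survive perturbations of the data. Most recently, Zhong and Ye [19] obtained an exponential bound for deterministic MDPs with two actions per state.

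These lower bounds all keep the criterion fixed during the run. The gap between [18] and [9] suggests a way around them: take some steps with a smaller discount factor, where PI is fast, and use the result as a warm start. Increasing the discount factor is a known heuristic in reinforcement learning [6], and large savings from such warm starts have been reported for PI [20]. The idea also has theoretical support. Loff and Skomra [12], [13] proved that PI with an increasing discount factor has polynomial smoothed complexity on deterministic games. Other ways of weighting the future are in use as well, such as truncated rollouts [17] and hyperbolic discounting [5]. The argument of [9] says nothing about these methods, because a step with a small discount factor is not a small perturbation of an undiscounted step.

In this work, we prove one exponential lower bound for greedy PI under all such weightings. At each step, a *scheduler* who knows the whole instance chooses nonnegative weights $w_0,w_1,\dots$ that sum to one. Every state then switches to an action that maximizes the $w$-weighted expected reward, given that the current policy is followed afterwards. The weights must be the same for all states, but they need not be geometric, monotone or related to the previous ones. The scheduler may also break ties and make exponentially small errors.

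We build an MDP with $O(m)$ states and actions on which no scheduler succeeds within $2^m$ steps (Theorem 4). This strengthens the main theorem of [9] in three ways.

- The bound holds for every schedule.
- It holds for all but a fraction $2^{-m}$ of the initial policies, and for every initial policy that is optimal for some $\lambda\le 1-2^{-m}$.
- It rules out approximate solutions. The normalized value of a designated state stays at most $2^{-m}$, while its optimal value is at least $1-2^{-m}$ for all $\lambda\ge1-2^{-Cm}$.

Both the number of steps and the distance from $\lambda$ to one are optimal up to the constants in the exponents. The example uses stochastic transitions, and one of its states has $\Theta(m)$ actions.

The difficulty is that a single step with well-chosen weights may move a binary counter to any configuration, including its last one. The instance must detect such a step and restart the counter. A restart signal that depends continuously on the weights is not enough, because the scheduler can tune it to an intermediate strength at which its effect is uncontrolled. We therefore build a signal that is either zero or large, and that can be avoided only by changing the weights exponentially slowly.

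Several ingredients come from earlier work. Viewing the discount as a perturbation is the idea of [9]. Our counter uses the slowly closing cycles and the deceleration lane of [7], [3], placed on a chain of choices and averages like that of [14]. The device that limits the speed of the scheduler is a deformed cube, in the tradition of [11], [15]. Using a long run of PI to control other switches appears in [4]. Kaul and Végh [10] prove a lower bound on MDPs for another family of continuation methods, namely interior point methods. We know of no earlier lower bound for PI that covers arbitrary discount schedules.

The paper is organized as follows. Section II defines scheduled PI. Section III gives an exponential example for ordinary PI. Section IV reduces an arbitrary choice of weights to the choice of one real number. Section V shows that this number gives the scheduler no useful control, and proves the main result.

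## II. Definitions and preliminaries

### A. Markov Decision Processes and discount profiles

An MDP has a finite set of states and a finite set $\mathcal U_s$ of actions at each state $s$. An action $u\in\mathcal U_s$ has a reward $r^u_s$ and transition probabilities $P^u_{s,s'}$. A *policy* $\pi$ chooses one action in each state.

Let $\rho^\pi_{s\to u}(t)$ be the expected reward at time $t\ge0$ when the process starts in $s$, uses $u$ at time $0$, and follows $\pi$ afterwards. A *discount profile* is a sequence $w=(w_t)_{t\ge0}$ of nonnegative numbers with sum one. We write $\langle w,f\rangle=\sum_{t\ge0}w_tf(t)$. The *appeal* of an action and the *value* of a state are
$$a^{\pi,w}_{s\to u}=\langle w,\rho^\pi_{s\to u}\rangle,\qquad x^{\pi,w}_s=a^{\pi,w}_{s\to\pi(s)}.$$

For $w_t=(1-\lambda)\lambda^t$, these are the usual discounted appeals and values multiplied by $1-\lambda$. We call them *normalized*. The uniform profile on $\{0,\dots,h-1\}$ corresponds to rollouts of length $h$.

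### B. Scheduled Policy Iteration

**Algorithm 1** Scheduled Policy Iteration with tolerance $\xi\ge0$

**Require:** An initial policy $\pi_0$.

1. **for** $k=0,1,2,\dots$ **do**
2. Choose any discount profile $w$.
3. For every state $s$, choose any action $\pi_{k+1}(s)$ such that $a^{\pi_k,w}_{s\to\pi_{k+1}(s)}\ge\max_{u\in\mathcal U_s}a^{\pi_k,w}_{s\to u}-\xi$.
4. **end for**

We call $\pi_k\to\pi_{k+1}$ a *$\xi$-step*. Greedy PI is the case where $\xi=0$ and the profile is geometric and never changes. Our lower bound holds for all possible choices in lines 2 and 3.

### C. Terminal MDPs

Most of the construction takes place in a simpler model. A *terminal MDP* has no running rewards and no discount. It has terminal states $\tau_0$ and $\tau_1$, with payoffs $0$ and $1$. It may have a third terminal state $\tau_*$, whose payoff $v$ is a parameter called the *input*.

A terminal MDP is *$T$-transient* if, for every policy, initial state and first action, the expected time to reach a terminal state is at most $T$. The value $x^\pi(s)$ is the expected payoff from $s$ under $\pi$. We omit $\pi$ and $v$ when they are clear.

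A *lottery* is a probability distribution on states, written as a convex combination. Values extend linearly to lotteries. For $c\in[0,1]$, we write $[c]=c\,\tau_1+(1-c)\tau_0$, which has value $c$. Each action $u$ is specified by its lottery. Its appeal is $x(u)$, and its *gain* at $s$ is
$$g_{s\to u}=x(u)-x(s).$$
The current action always has gain zero. If all actions of $\pi'$ have nonnegative gain under $\pi$, then $x^{\pi'}\ge x^\pi$ at every state (see, e.g., [1]).

We call $\pi\to\pi'$ a *$\zeta$-step with input $v$* if, at every state, the appeal of the action of $\pi'$ is within $\zeta$ of the largest appeal. Here appeals are computed under $\pi$ and with input $v$. An action is *best with margin $\Delta$* if its appeal exceeds that of every other action of its state by at least $\Delta$.

## III. Exponential complexity example for Policy Iteration

We need a long run of ordinary PI in which every decision has a margin. Exponential runs are known [3], [9], [19]. We give a short construction so that the margins and sizes can be checked directly.

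*Theorem 1:* Let $m\ge1$, $K=2^m$ and $\eta=2^{-55m}$. There is a terminal MDP $\mathcal B$ with terminal states $\tau_0,\tau_1$ and $4m$ other states, at most three actions per state, and probabilities of $O(m)$ bits, such that:

1. every action leads to a terminal state with probability at least $\eta$;
2. there are policies $\sigma_0,\dots,\sigma_K$ such that, for every $k<K$, we have $\sigma_{k+1}\ne\sigma_k$ and every action of $\sigma_{k+1}$ is best with margin $\eta$ under $\sigma_k$.

We first build an example with the second property only.

*Example 1:* Let $\mu=2^{-5m}$, $\delta=\mu^2$ and $\varepsilon=\mu^4$. Note that $m\mu\le1/32$. The states are $z_1,\dots,z_{4m}$. Define the lotteries
$$A_1=\tau_1,\quad B_1=\tau_0,\qquad A_{k+1}=z_k,\quad B_{k+1}=\tfrac12A_k+\tfrac12B_k.$$
The states $z_1,z_3,\dots,z_{2m-1}$ are *slow*, and the others are *fast*. Each action has a sign.

- A fast state $z_k$ has the actions $A_k$, of sign $+1$, and $B_k$, of sign $-1$.
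- A slow state $z_k$ with $k=2j-1$ has a *loop* $(1-\varepsilon)z_k+\varepsilon A_k$, of sign $+1$. It also has an *even exit* $(1-\delta)B_k+\delta D_j^{\rm even}$ and an *odd exit* $(1-\delta)B_k+\delta D_j^{\rm odd}$, both of sign $-1$.

To define the last two lotteries, let $\ell_j=2(m-j)$ and
$$E_i=\tfrac12B_{2m+1+i}+\tfrac12[2^{-2m-i}],\qquad F_i=\tfrac12A_{2m+1+i}+\tfrac12\tau_0 .$$
Then $D^{\rm even}_j$ and $D_j^{\rm odd}$ are the uniform mixtures of the following lists of $\ell_j+1$ lotteries:
$$\begin{aligned}D_j^{\rm even}&:\quad E_0,F_1,E_2,\dots,F_{\ell_j-1},\ [2^{-2m-\ell_j}],\\ D_j^{\rm odd}&:\quad F_0,E_1,F_2,\dots,E_{\ell_j-1},\ \tau_0 .\end{aligned}$$
For $j=m$, only the last entry of each list is present.

Given a policy, let $b_k$ be the sign played at $z_k$, and let $d_k=b_1\cdots b_{k-1}$ for $1\le k\le 4m+1$. The *clock* is the least $c\ge0$ such that $d_{2m+1+c}=-1$. It exists for all the policies that we evaluate below. The *favored exit* of $z_{2j-1}$ is the one with the parity of $\min(c,\ell_j)$.

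*Lemma 1:* Example 1 is $(9m/\varepsilon)$-transient. Under any policy that has a clock, the following actions are best with margin $\mu^5/2$.

1. At a fast state $z_k$: the action of sign $d_k$.
2. At a slow state $z_k$ with $d_k=+1$: the loop if the current action is the loop or the favored exit, and the favored exit otherwise.
3. At a slow state $z_k$ with $d_k=-1$ that currently loops: the favored exit.

*Proof:* Until it takes a branch of probability $\delta$, the process only loops or moves to smaller indices. Such a descent has expected length at most $4m/\varepsilon$ and uses at most $m$ exits. It is therefore followed by another descent with probability at most $m\delta\le1/2$. This proves transience. It also shows that every value is within $m\delta\le\mu/32$ of the value $\bar x$ obtained by setting $\delta=0$.

By induction on $k$,
$$\bar x(A_k)-\bar x(B_k)=2^{1-k}d_k. \tag{1}$$
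Hence $\bar x(E_i)-\bar x(F_i)=2^{-2m-i}\,\mathbf 1\{d_{2m+1+i}=-1\}$, and
$$\bar x(D_j^{\rm even})-\bar x(D_j^{\rm odd})=\frac{2^{-2m}}{\ell_j+1}\Big(\sum_{i<\ell_j}(-2)^{-i}\,\mathbf 1\{d_{2m+1+i}=-1\}+2^{-\ell_j}\Big). \tag{2}$$
In the parentheses, the first nonzero term exceeds the sum of the absolute values of the later terms by at least $2^{-\ell_j}$. So (2) has sign $(-1)^{\min(c,\ell_j)}$. Both (1) and (2) are at least $\mu$ in absolute value. Claim 1 follows from (1).

Now let $z_k$ be slow. By (2), its favored exit beats its other exit by at least $\delta\mu/2=\mu^3/2$. By (1), the difference between $x(A_k)$ and the appeal of either exit has sign $d_k$ and absolute value at least $\mu/2$.

If $z_k$ currently loops, the appeal of the loop is $x(A_k)$, and the claims follow. If it plays an exit and $d_k=+1$, the gain of the loop is $\varepsilon(x(A_k)-x(z_k))\in[\mu^5/2,\mu^4]$. The loop therefore beats the current exit by at least $\mu^5/2$. If the current exit is not the favored one, the favored exit beats the loop by at least $\mu^3/2-\mu^4\ge\mu^5/2$. ∎

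*Lemma 2:* Start PI on Example 1 with all signs equal to $-1$ and with the even exit at every slow state. Each of the first $2^m$ steps changes the policy, and all its decisions are covered by Lemma 1.

*Proof:* Let $\beta\in\{0,1\}^m$ be different from $(1,\dots,1)$, and let $j$ be the largest index with $\beta_j=0$. For $1\le c\le\ell_j+1$, say that a policy has *type* $(\beta,c)$ if

- $b_{2i-1}=b_{2i}=2\beta_i-1$ for all $i\le m$;
- the clock is $c$;
- every $z_{2i-1}$ with $\beta_i=0$ plays the exit with the parity of $c-1$.

The initial policy has type $(0,1)$. Under a policy of type $(\beta,c)$, we have $d_{2i-1}=+1$ and $d_{2i}=b_{2i}$ for all $i\le m$. So the states $z_2,z_4,\dots,z_{2m}$ and the looping states keep their actions.

Suppose that $c\le\ell_j$. Every slow state that plays an exit has an index $2i-1$ with $i\le j$, so $\ell_i\ge c$. It therefore switches to the exit with the parity of $c$. The states $z_{2m+1},\dots,z_{2m+c}$ take sign $+1$, and $z_{2m+c+1}$ takes sign $-1$. The new policy has type $(\beta,c+1)$.

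Suppose that $c=\ell_j+1$, which is odd. Then $z_{2j-1}$ already plays its favored exit, so it switches to the loop. The other slow states that play an exit have $\ell_i>c$, and switch to the odd exit. In the resulting policy, $d_{2i-1}=+1$ for $i\le j$, $d_{2j}=+1$, and $d_k=-1$ for $2j<k\le2m+1$. In particular, the clock is $0$.

In the following step, $z_{2j}$ takes sign $+1$ and $z_{2j+1},\dots,z_{2m+1}$ take sign $-1$. No other sign among the first $2m$ changes, and all exits played become even. Thus $\beta$ has been incremented as a binary number. The policy has type $(\beta+1,1)$, unless all bits are now one.

There are $2^m-1$ increments, each taking at least two steps, and $2(2^m-1)\ge2^m$. ∎

*Proof of Theorem 1:* Replace every action $u$ of Example 1 by $(1-\eta)u+\eta\tau_0$, and note that $\eta=\mu^{11}$. By transience, this changes each appeal by at most $9m\eta/\varepsilon\le\mu^6/3$. The run of Lemma 2 is therefore unchanged, and its margins are at least $\mu^5/2-\mu^6\ge\eta$. ∎

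## IV. Discount profiles as a perturbation of terminal payoffs

In this section, we turn a terminal MDP into an ordinary MDP in which the scheduler essentially controls only the input $v$. The idea is to pay all rewards so slowly that the time spent inside the terminal MDP is negligible for every profile.

Let $\mathcal C$ be a $T$-transient terminal MDP with terminal states $\tau_0,\tau_1,\tau_*$, where $T\ge1$. For $\theta,\zeta\in(0,1)$, put
$$\alpha=\frac{\theta\zeta}{20T},\qquad \xi=\frac{\alpha\theta}{2}. \tag{3}$$
The MDP $\mathcal M(\mathcal C)$ contains all states and actions of $\mathcal C$, with reward zero. It has two new states $\tau_2$ and $G$, and the following additional actions.

| State | Reward | Next state |
|---|---|---|
| $G$ | $1$ | $G$ |
| $\tau_0$ | $0$ | $\tau_0$ |
| $\tau_1$ | $0$ | $(1-\alpha)\tau_1+\alpha G$ |
| $\tau_2$ | $-\theta$ | $(1-\alpha)\tau_2+\alpha G$ |
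| $\tau_*$, action *off* | $0$ | $(1-\alpha)\tau_*+\alpha\tau_0$ |
| $\tau_*$, action *on* | $-\alpha\theta$ | $(1-\alpha)\tau_*+\alpha\big((1-\alpha)\tau_2+\alpha G\big)$ |

We call $\tau_*$ the *sensor*. It turns on only if the profile gives enough weight to the distant future.

*Theorem 2:* Let $\pi\to\pi'$ be a $\xi$-step of $\mathcal M(\mathcal C)$ with profile $w$, and suppose that the sensor is on in $\pi'$. Then:

1. $\alpha\sum_t t\,w_t\ge\theta/4$;
2. the restriction of the step to $\mathcal C$ is a $\zeta$-step with some input $v\in[-4,1]$, and $v=0$ if the sensor is off in $\pi$.

*Proof:* Let $\phi(t)$, $\chi(t)$ and $\psi(t)$ be the expected rewards at time $t$ under $\pi$, starting from $\tau_1$, $\tau_2$ and $\tau_*$ respectively. For $t\ge0$,
$$\phi(t)=1-(1-\alpha)^t,\qquad \chi(t)=(1+\theta)\phi(t)-\theta .$$
Set $\phi(t)=\psi(t)=0$ for $t<0$, and let $\Phi=\langle w,\phi\rangle$.

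The two actions of the sensor satisfy
$$\rho^\pi_{\tau_*\to\rm off}(t)=(1-\alpha)\psi(t-1),\qquad \rho^\pi_{\tau_*\to\rm on}(t)=(1-\alpha)\psi(t-1)+\alpha\chi(t). \tag{4}$$
Since *on* was chosen, $\alpha((1+\theta)\Phi-\theta)\ge-\xi$. Therefore $\Phi\ge\theta/4$. As $\phi(t)\le\alpha t$, claim 1 follows.

If the sensor is off in $\pi$, then $\psi=0$. If it is on, then $\psi(t)=(1-\alpha)\psi(t-1)+\alpha\chi(t)$ for $t\ge 0$. Since $-\theta\le\chi\le\phi$ and $\phi$ is nondecreasing, induction gives $-\theta\le\psi\le\phi$. In both cases,
$$v:=\langle w,\psi\rangle/\Phi\in[-4,1].$$
Moreover, both $\phi$ and $\psi$ change by at most $2\alpha$ between any two consecutive integers.

Now start from a non-terminal state $s$ of $\mathcal C$ with action $u$, and follow $\pi$. Let $H$ be the time at which a terminal state of $\mathcal C$ is reached. Let $f$ be $0$, $\phi$ or $\psi$, according to whether that state is $\tau_0$, $\tau_1$ or $\tau_*$. Then $\rho^\pi_{s\to u}(t)=\mathbb E[f(t-H)]$, so
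$$\big|\rho^\pi_{s\to u}(t)-\mathbb E[f(t)]\big|\le2\alpha\,\mathbb E[H]\le2\alpha T\qquad\text{for all }t\ge0.$$
Averaging with the weights $w_t$ gives
$$\big|a^{\pi,w}_{s\to u}-\Phi\,x^\pi(u)\big|\le2\alpha T,$$
where $x^\pi(u)$ is the appeal in $\mathcal C$ with input $v$. The action $\pi'(s)$ is therefore within $(\xi+4\alpha T)/\Phi\le20\alpha T/\theta=\zeta$ of the best action in $\mathcal C$. ∎

Theorem 2 says nothing about a step that leaves the sensor off. We will not need to know what such a step does.

## V. A lower bound for every schedule

We now build the terminal MDP $\mathcal C$. It must withstand an arbitrary initial policy and arbitrary inputs, provided that the first input is zero. We proceed in three steps:

1. we build detectors that turn on if the input grows too fast;
2. we let these detectors restart the counter of Theorem 1;
3. we add a state that cannot collect its large payoff while the input is small or the counter is running.

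The values in each part depend only on that part and the earlier ones. Let $K$ and $\eta$ be as in Theorem 1, and put
$$\theta=2^{-m-4},\qquad M=2m+5,\qquad N=4m+2M,\qquad \omega=8^{-M-1},$$
$$\kappa=\frac{\eta\omega}{12M},\qquad \Delta=\frac{\kappa\eta^2}{8},\qquad \nu=\frac{\theta\Delta}{2N},\qquad \zeta=\frac{\theta\nu}{2}.$$
In Sections V-A to V-C, a *step* is a $\zeta$-step with some input in $[-4,1]$. In particular, all values lie in $[-4,1]$.

### A. A speed limit on the input

For $1\le i\le M$, the state $q_i$ has an action $X_i$ of sign $+1$ and an action $Y_i$ of sign $-1$, where
$$X_1=\tau_*,\quad Y_1=[\tfrac12],\qquad X_{i+1}=\tfrac12q_i+\tfrac12\tau_0,\quad Y_{i+1}=\tfrac14X_i+\tfrac14Y_i+\tfrac12[8^{-i}].$$
From now on, $b_i$ denotes the sign played at $q_i$. By induction,
$$x(X_i)-x(Y_i)=4^{1-i}h_i,\qquad\text{where } h_1=v-\tfrac12,\quad h_{i+1}=b_ih_i-2^{-i-1}. \tag{5}$$
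The action that $q_i$ does not play thus has gain $-4^{1-i}b_ih_i$.

The signs describe a binary search for $v$. Let $J_0=[0,1]$, let $p_i$ be the midpoint of $J_{i-1}$, and let $J_i$ be the half of $J_{i-1}$ on which $b_ih_i\ge0$. By induction, $h_i=\pm(v-p_i)$. Indeed, $b_ih_i$ ranges from $0$ to $2^{-i}$ on $J_i$, so $h_{i+1}$ vanishes at the midpoint of $J_i$.

The *position* $\operatorname{pos}(\pi)$ is the right endpoint of $J_M$. It is a positive multiple of $2^{-M}$ and depends only on the signs. The right endpoint of $J_M$ is either $1$ or some $p_i$ with $b_ih_i=p_i-v$. The left endpoint is either $0$ or some $p_i$ with $b_ih_i=v-p_i$. Hence, for $v\le1$ and $e\ge0$, if $b_ih_i\ge-e$ for all $i$, then
$$v\le\operatorname{pos}(\pi)+e\qquad\text{and}\qquad \operatorname{pos}(\pi)\le2^{-M}+\max(0,v+e). \tag{6}$$

For each $i$ and each of the two actions $u$ of $q_i$, we add a *detector* $y_{i,u}$. Its action *on* is $\frac12u+\frac12\tau_0$, and its action *off* is $\frac12q_i+\frac12[\omega]$. Thus
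$$x(\text{on})-x(\text{off})=\tfrac12\,(g_{q_i\to u}-\omega). \tag{7}$$
A policy is *coherent* if $q_i$ plays $u$ whenever $y_{i,u}$ is on. By (7), under a coherent policy, the gain of *off* is exactly $\omega/2$ at every detector that is on, **whatever the input is**. This is why the scheduler cannot tune the restart signal.

*Lemma 3:* Let $\pi\to\pi'$ be a step with input $v$. Then $\pi'$ is coherent. If all detectors are off in $\pi'$, then
$$v\le\operatorname{pos}(\pi)+2^{-M}\qquad\text{and}\qquad\operatorname{pos}(\pi')\le\operatorname{pos}(\pi)+2^{-M}.$$
If in addition $v=0$, then $\operatorname{pos}(\pi)=2^{-M}$.

*Proof:* Note that $3\zeta<\omega$. If $y_{i,u}$ is on in $\pi'$, then (7) gives $g_{q_i\to u}\ge\omega-2\zeta>\zeta$ under $\pi$. Since $q_i$ has only two actions, $\pi'(q_i)=u$. So $\pi'$ is coherent.

Suppose that all detectors are off in $\pi'$. By (7), all gains at the states $q_i$ under $\pi$ are at most $\omega+2\zeta\le2\omega$. Hence $b_ih_i\ge-e$ for all $i$, where $e=4^M\omega=2^{-M-3}$. The bound on $v$ and the last claim now follow from (6).

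If $q_i$ changes sign, then $4^{1-i}b_ih_i\le\zeta$, so $|v-p_i|=|h_i|\le e$. The $p_i$ are distinct multiples of $2^{-M}$, so at most one sign changes. By (5), this changes each product $b_jh_j$ by at most $2e$. Applying (6) to $\pi'$, with the same $v$ and with $3e$ in place of $e$, we get
$$\operatorname{pos}(\pi')\le2^{-M}+\max(0,v+3e)\le\operatorname{pos}(\pi)+2^{-M}+4e .$$
Since $4e<2^{-M}$ and positions are multiples of $2^{-M}$, the last term can be dropped. ∎

### B. Restarting the counter

Let $R$ be the uniform lottery on the $2M$ detectors, and let $R'$ be the uniform mixture of their *off* actions. Under a coherent policy,
$$\Lambda:=\frac{x(R')-x(R)}{\kappa}=\frac3\eta\cdot\#\{\text{detectors that are on}\}. \tag{8}$$

We add a copy of the MDP $\mathcal B$ of Theorem 1, and call its $4m$ non-terminal states the *counter*. In its actions, we replace
$$\tau_1\ \text{ by }\ \tfrac12R+\tfrac12[2\kappa],\qquad \tau_0\ \text{ by }\ \tfrac12R+\tfrac12[\kappa].$$
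Each counter state $s$ also receives a *restart* action $\frac12R'+\frac12[\kappa(1+o_s)]$. Here $o_s$ is a multiple of $\eta^2/4$ such that
$$x^{\sigma_0}_{\mathcal B}(s)-\eta/2\ \le\ o_s\ \le\ x^{\sigma_0}_{\mathcal B}(s)-\eta/2+\eta^2/4, \tag{9}$$
where $x_{\mathcal B}$ denotes values in $\mathcal B$.

The counter is at *stage $0$* if all its states play restart. For $1\le k\le K$, it is at *stage $k$* if it plays $\sigma_k$. A policy is *busy* if it is coherent and either some detector is on or the counter is at a stage $k<K$. The $N$ counter states and detectors are called *monitored*.

*Lemma 4:* Let $\pi\to\pi'$ be a step from a busy policy.

1. If some detector is on in $\pi$, then the counter is at stage $0$ in $\pi'$. Otherwise, it advances by one stage.
2. The largest gain $g_{\max}$ at a monitored state under $\pi$ is at least $\Delta$.
3. If $s$ is monitored and $g_{s\to u}\ge g_{\max}-\Delta/2$ under $\pi$, then $\pi'(s)=u$.

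*Proof:* Rescale the values and appeals of the counter by $x\mapsto(2x-x(R)-\kappa)/\kappa$. The counter then becomes $\mathcal B$, with its payoffs $0$ and $1$, and with an extra action at each state $s$ that stops with payoff $o_s+\Lambda$. We show that the actions announced in claim 1 are best with rescaled margin $\eta^2/4$. This is a true margin of $\Delta>\zeta$, so claim 1 follows.

Suppose that a detector is on. Then $\eta\Lambda\ge3$ by (8). Since $|o_s|\le1$, restart has appeal at least $\Lambda-1$, and all values are at most $\Lambda+1$. Every other action stops with probability at least $\eta$, with a payoff of at most $1$. Its appeal is thus at most
$$(1-\eta)(\Lambda+1)+\eta\le\Lambda-2.$$

Suppose that no detector is on, so that $\Lambda=0$.

- At stage $0$, the values are the $o_s$. By (9), the appeal of each original action is lower than its appeal in $\mathcal B$ under $\sigma_0$, by an amount between $0$ and $(1-\eta)\eta/2$. So $\sigma_1(s)$ beats the other original actions by at least $\eta/2$. Its appeal is at least $x^{\sigma_0}_{\mathcal B}(s)-\eta/2+\eta^2/2$, which exceeds $o_s$ by at least $\eta^2/4$.
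- At a stage $1\le k<K$, the original actions have the same appeals as in $\mathcal B$ under $\sigma_k$. So $\sigma_{k+1}(s)$ beats the other original actions by at least $\eta$. Its appeal is at least $x^{\sigma_k}_{\mathcal B}(s)\ge x^{\sigma_0}_{\mathcal B}(s)\ge o_s+\eta/4$.

For claim 2, if a detector is on, then its action *off* has gain $\omega/2\ge\Delta$. Otherwise, some counter state changes its action, and the margin shows that the new action has gain at least $\Delta$.

For claim 3, the gain of $u$ is at least $\Delta/2>\zeta$. If $s$ is a detector, it has only two actions and must switch to $u$. If $s$ is a counter state, then $u$ is within $\Delta/2$ of its best action. The margin is $\Delta$, so $u$ is that best action and is chosen. ∎

### C. Withholding the payoff

We add two states that follow the input with a delay. The state $f_1$ has the actions $\tau_*$ and $[2\theta]$. The state $f_2$ has the actions $f_1$ and $[3\theta]$.

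The last state is $s^*$. It has a *loop* $(1-\nu)s^*+\nu f_2$. For every monitored state $s$ and every action $u$ of $s$, it also has an *exit*
$$(1-9\theta)\tau_0+8\theta\,\tau_1+\frac\theta N\Big(u+\sum_{s'\ne s}s'\Big),$$
where the sum is over monitored states. The appeal of this exit is
$$8\theta+\frac\theta N\sum_{s'\text{ monitored}}x(s')+\frac\theta N\,g_{s\to u}\ \in\ [4\theta,9\theta]. \tag{10}$$
The best exit thus corresponds to the largest monitored gain. The loop can be worth $1$, but its gain is too small to compete while the best exit keeps changing. This completes the definition of $\mathcal C$.

*Theorem 3:* Let $\pi_0\to\dots\to\pi_{K'}$ be steps in $\mathcal C$, where $1\le K'\le K$ and $\pi_0$ is arbitrary. If the first step has input $0$, then $\pi_{K'}(s^*)$ is an exit.

*Proof:* For $0\le k<K'$, let step $k$ be $\pi_k\to\pi_{k+1}$, and let $v_k$ be its input.

We first show that if $v_k\le\theta$, then $s^*$ chooses an exit in steps $k$, $k+1$ and $k+2$, as far as these steps exist. In step $k$, we have $x(f_1)\le2\theta$ and $x(f_2)\le3\theta$, and both states choose their constant action because $\theta>\zeta$. In step $k+1$, we have $x(f_1)=2\theta$, so $f_2$ chooses its constant action again. Thus $x(f_2)\le3\theta$ in all three steps.

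By (10), the loop is then worse than some exit by at least $\nu\theta>\zeta$. Indeed, its appeal is $x(f_2)$ if $s^*$ currently loops, and its gain is $\nu(x(f_2)-x(s^*))\le-\nu\theta$ otherwise.

Let $p\ge1$ be the least index such that some detector is on in $\pi_p$. Put $p=K'+1$ if there is no such index. Since $v_0=0$, Lemma 3 and induction give, for $0\le k\le p-2$,
$$\operatorname{pos}(\pi_k)\le(k+1)2^{-M},\qquad v_k\le(k+2)2^{-M}\le(K+1)2^{-M}\le\theta .$$
So $v_k\le\theta$ for all $k\le\max(0,p-2)$. It follows that $s^*$ chooses an exit in every step $k\le p$.

It remains to treat the steps $k>p$. By Lemma 3, the policies $\pi_1,\pi_2,\dots$ are coherent, so $\pi_p$ is busy. By Lemma 4 and induction, each $\pi_k$ with $k>p$ is at a stage at most $k-p-1<K$, and is busy too.

Let $p<k<K'$, and assume by induction that $\pi_k(s^*)$ is the exit of some pair $(s,u)$. This exit was chosen in step $k-1$. By (10), the gain of $(s,u)$ in that step was within $N\zeta/\theta\le\Delta/2$ of the largest monitored gain. Since $\pi_{k-1}$ is busy, Lemma 4 gives $\pi_k(s)=u$.

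In step $k$, the gain of $(s,u)$ is therefore zero. Since $\pi_k$ is busy, some monitored gain is at least $\Delta$. By (10), some exit of $s^*$ has gain at least $\theta\Delta/N=2\nu$. The loop has gain $\nu(x(f_2)-x(s^*))\le\nu$. As $\nu>\zeta$, the loop is not chosen. ∎

### D. Main result

*Theorem 4 (Main Theorem):* There is a constant $C$ with the following property. For every $m\ge1$, there is an MDP with at most $Cm$ states and at most $Cm$ actions in total, whose rewards lie in $[-2^{-m},1]$ and whose rewards and probabilities are rationals of at most $Cm$ bits. It has a state $s^*$ and a set $\Pi_0$ of policies such that:

1. For every discount factor $\lambda\in[1-2^{-Cm},1)$, the optimal normalized value of $s^*$ is at least $1-2^{-m}$.
2. If Algorithm 1 starts in $\Pi_0$ and has tolerance at most $2^{-Cm}$, then, whatever choices it makes,
$$x^{\pi_k,w}_{s^*}\le2^{-m}\qquad\text{for every }k\le2^m\text{ and every profile }w.$$
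3. $\Pi_0$ contains all but a fraction $2^{-m}$ of the policies. It also contains every policy that is optimal for some discount factor $\lambda\le1-2^{-m}$.

*Proof:* We first insert a path of $m$ *gates* in front of $\tau_*$. Each gate has an action *off*, which leads to $\tau_0$, and an action *on*, which leads to the next gate, or to $\tau_*$ for the last gate. Every transition of $\mathcal C$ to $\tau_*$ is redirected to the first gate. Call the result $\mathcal C'$. Under input $v$, the part $\mathcal C$ sees the *effective input* $v$ if all gates are on, and $0$ otherwise.

A trajectory of $\mathcal C'$ passes through its parts in the following order, possibly skipping some: $s^*$, the states $f_2$ and $f_1$, the counter, one detector, the states $q_i$ with decreasing indices, and the gates. Allowing for an arbitrary first action, its expected length is at most
$$1/\nu+1/\eta+M+m+4\le3/\nu=:T.$$
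Let $\mathcal M=\mathcal M(\mathcal C')$, with $\alpha$ and $\xi$ given by (3). Let $\Pi_0$ be the set of policies in which the sensor or some gate is off.

The state $s^*$ has $O(m)$ actions. There are $O(m)$ other states, with at most four actions each. All parameters are rationals of $O(m)$ bits. The recursively defined lotteries have depth $O(m)$ and dyadic probabilities of $O(m)$ bits, so all data of $\mathcal M$ have $O(m)$ bits. Choose $C$ large enough for the size bounds, and such that $2^{-Cm}\le\min(\xi,\,2^{-m}\alpha/6)$.

*Claim 1.* Consider a policy in which $s^*$ loops, $f_2$ moves to $f_1$, $f_1$ moves to the first gate, and all gates and the sensor are on. From $s^*$, it reaches $G$ at a time $H$ with $\mathbb E[H]\le T+2/\alpha\le3/\alpha$. All earlier rewards are at least $-\theta$. Its normalized value is therefore at least
$$\mathbb E[\lambda^H]-\theta\,(1-\mathbb E[\lambda^H])\ \ge\ 1-2(1-\lambda)\mathbb E[H]\ \ge\ 1-2^{-m}.$$

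*Claim 2.* The only positive reward is the reward $1$ at $G$. So $x^{\pi,w}_{s^*}$ is at most the probability of reaching $G$ from $s^*$ under $\pi$. This probability is the value of $s^*$ in $\mathcal C$, with input $0$ if $\pi\in\Pi_0$ and input $1$ otherwise. By (10), it is at most $9\theta$ if $\pi(s^*)$ is an exit. If $s^*$ loops and $\pi\in\Pi_0$, it equals $x(f_2)\le3\theta$. Since $9\theta<2^{-m}$, it suffices to show that either $\pi_k\in\Pi_0$ or $\pi_k(s^*)$ is an exit.

Suppose that $\pi_k\notin\Pi_0$, and let $j<k$ be the last index with $\pi_j\in\Pi_0$. The sensor is on in $\pi_{j+1},\dots,\pi_k$. By Theorem 2, the steps $\pi_j\to\dots\to\pi_k$ restrict to $\zeta$-steps of $\mathcal C$ with effective inputs in $[-4,1]$. The first effective input is $0$, because the sensor or some gate is off in $\pi_j$. There are at most $K$ of these steps, so Theorem 3 shows that $\pi_k(s^*)$ is an exit.

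*Claim 3.* The policies outside $\Pi_0$ form a fraction $2^{-m-1}$ of all policies. Let $\pi$ be optimal for some $\lambda\le1-2^{-m}$. Then $\pi\to\pi$ is a $0$-step with the geometric profile of $\lambda$. For this profile,
$$\alpha\sum_tt\,w_t\le\frac{\alpha}{1-\lambda}\le\alpha2^m<\theta/4.$$
By Theorem 2, the sensor is off in $\pi$. ∎

*Remark 1 (sharpness).* An MDP with $Cm$ actions has at most $2^{Cm}$ policies, so a constant schedule reaches an optimal policy in $2^{O(m)}$ steps. By the bound of [16] recalled in Section I, a constant schedule also needs only $O\big(\frac m{1-\lambda}\log\frac1{1-\lambda}\big)$ steps. A lower bound of $2^m$ thus requires $1-\lambda=2^{-\Omega(m)}$. Both exponents in Theorem 4 are therefore optimal up to constant factors.

*Remark 2 (robustness).* Changing every reward by at most $2^{-Cm-1}$ changes every appeal and every value by at most that amount, for every profile. An exact step of the perturbed MDP is thus a $2^{-Cm}$-step of the original one. Claims 1 and 2 therefore hold for exact steps on an open set of reward vectors, with an additive loss of $2^{-Cm-1}$. In particular, they do not rely on exact ties. Adding $2^{-m}$ to every reward changes no step and makes all rewards positive.

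## VI. Conclusions and perspectives

The exponential behavior established in [9] cannot be removed by changing the way in which the future is discounted. On the instances of Theorem 4, greedy PI with an all-knowing scheduler needs exponentially many steps even to find a rough approximation, from almost every initial policy. Sections IV and V use only the properties listed in Theorem 1, so other counters can be substituted for ours.

Allowing negative weights would change the picture, at least for generic instances. Let $P^\pi$ and $r^\pi$ be the transition matrix and the reward vector of $\pi$ in an MDP with $n$ states. Suppose that $r^\pi,P^\pi r^\pi,\dots,(P^\pi)^{n-1}r^\pi$ are linearly independent, and let $x^*$ be the unnormalized optimal value vector for $\lambda$. Take $w_0=1$, and choose real numbers $w_1,\dots,w_n$ such that
$$\sum_{t=1}^nw_t(P^\pi)^{t-1}r^\pi=\lambda x^*.$$
The appeals then become $r^u_s+\lambda\sum_{s'}P^u_{s,s'}x^*_{s'}$, and a single step yields an optimal policy.

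Our proof leaves several variants untouched. The profile must be common to all states, since the sensor certifies it on their behalf. The tolerance is exponentially small, so Theorem 4 is not a smoothed lower bound. The transitions are also stochastic, so the result is consistent with [12], [13]. It would be interesting to know whether some increasing schedule has polynomial smoothed complexity on general MDPs.
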